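\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf A Short Proof of Asymptotic Normality\\ for AR(1) Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The least squares estimator is studied in the panel data AR(1) model with $N$ independent series of length $T$. Shen and Pang (2016) gave conditions under which it is asymptotically normal, with approximation error $O(N^{-1/3})$. We give a short proof of both parts of their theorem. One pointwise inequality, which comes from the concavity of the normal distribution function on the half line, removes the random denominator. A coupling then splits the error into a term depending only on $N$ and a term depending only on $T$, so that the joint limit needs no theorem on triangular arrays. The same bounds show that the normal approximation is uniform over all real autoregressive coefficients and all $T\ge2$. Every case from the stationary to the explosive one is thereby reduced to summing a geometric series.

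\section{Introduction}

The AR(1) model
\begin{equation}\label{ar}
y_t=\rho y_{t-1}+\varepsilon_t,\qquad y_0=0,\qquad t=1,\dots,T,
\end{equation}
with independent and identically distributed (i.i.d.) innovations, has a limit theory that depends strongly on $\rho$. For $|\rho|<1$, Mann and Wald (1943) showed that the least squares estimator (LSE) of $\rho$ is asymptotically normal. For $|\rho|>1$ and normal innovations, Anderson (1959) obtained a Cauchy limit. Functionals of a Wiener process arise for $\rho=1$ (White, 1958) and for $\rho=1-c/T$ (Chan and Wei, 1987; Phillips, 1987). Phillips and Magdalinos (2007) treated $\rho=1-c/k_T$ with $k_T\to\infty$ and $k_T=o(T)$, where the limit is normal if $c>0$ and Cauchy if $c<0$.

Pooling $N$ independent copies of (\ref{ar}) restores normality. Levin and Lin (1992) showed this for $\rho=1$, and Phillips and Moon (1999) developed a general theory of joint limits in $N$ and $T$. The main result of Shen and Pang (2016), their Theorem 2.1, has two parts. First, the pooled LSE is asymptotically normal whenever the numerator and the denominator contributed by a single series converge in distribution together with suitable moments. Second, under one more moment of each, the error is $O(N^{-1/3})$.

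Their proof of the first part takes limits at fixed $T$ and only indicates the passage to $N,T\to\infty$. For $N$ depending on $T$ they refer to a central limit theorem and a law of large numbers for triangular arrays. Their proof of the second part compares events separately for positive and negative arguments and estimates two Gaussian integrals. The shortest complete route that we know from the literature has the same shape. One checks uniform integrability and applies the two array theorems, as in Phillips and Moon (1999), and one obtains the rate from the inequality for ratios in Lemma 1 of Michel and Pfanzagl (1971).

Our aim is a proof that needs neither the array theorems nor the case analysis, and that quotes no result on ratios. It rests on two observations. Let $\Phi$ be the standard normal distribution function.
\begin{itemize}
\item[(i)] Multiplying $z$ by $r\ge0$ moves $\Phi(z)$ by at most $|r-1|$, whatever $z$ is. On the scale of $\Phi$, the random denominator is therefore only an additive error.
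\item[(ii)] If each summand is coupled with its limit as $T\to\infty$, the cost of replacing all $N$ summands by their limits is at most the cost of replacing one.
\end{itemize}
Observation (i) gives the inequality of Michel and Pfanzagl in a few lines; the inequality itself is theirs. The device in (ii) goes back to Mallows (1972) and Bickel and Freedman (1981, Section 8). From Shen and Pang we keep the normalization, and the use of the Berry--Esseen and Chebyshev inequalities with the threshold $N^{-1/3}$.

Section 2 contains the theorem and its whole proof. Section 3, which is not needed for that proof, uses the same bounds to treat all the cases above at once, without any of the limit theory for a single series. It also corrects the variance given by Shen and Pang in the explosive case.

\section{Asymptotics for the LSE of $\rho$}

Throughout, the data follow
\begin{equation}\label{model}
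y_{it}=\rho y_{i,t-1}+\varepsilon_{it},\qquad y_{i0}=0,\qquad t=1,\dots,T,\quad i=1,\dots,N.
\end{equation}
Here $T\ge2$, the real number $\rho$ may depend on $T$, and the $\varepsilon_{it}$ are i.i.d.\ with mean $0$ and variance $1$. The LSE $\hat\rho$ satisfies the normal equation
\begin{equation}\label{normal}
(\hat\rho-\rho)\sum_{i=1}^N\sum_{t=1}^T y_{i,t-1}^2=\sum_{i=1}^N\sum_{t=1}^T y_{i,t-1}\varepsilon_{it}.
\end{equation}
If all the regressors vanish, $\hat\rho$ may be given any real value, and (\ref{normal}) still holds. For a random variable $X$ put
\[
d(X)=\sup_x|\Pr(X\le x)-\Phi(x)|.
\]

We use the following textbook facts. For a fixed i.i.d.\ sequence $\xi_i$ with mean $0$, one has $E|N^{-1}\sum_{i\le N}\xi_i|\to0$ (law of large numbers). If its variance is $1$, then $d(N^{-1/2}\sum_{i\le N}\xi_i)$ tends to $0$ (central limit theorem) and is at most $c_0E|\xi_1|^3N^{-1/2}$, with $c_0$ an absolute constant (Berry--Esseen; see Feller, 1971, Section XVI.5). Finally, real random variables that converge in distribution have copies that converge almost surely, namely their quantile functions evaluated at one uniform variable (Billingsley, 1995, Theorem 25.6).

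\begin{theorem}[Shen and Pang, 2016]\label{main}
In the model (\ref{model}), let $P(T)$ and $Q(T)$ be positive and such that, as $T\to\infty$,
\[
A_i^T:=P(T)\sum_{t=1}^Ty_{i,t-1}\varepsilon_{it}\dconv A_i,\qquad
B_i^T:=Q(T)\sum_{t=1}^Ty_{i,t-1}^2\dconv B_i .
\]
(1) Suppose that $E[(A_1^T)^r]\to E[A_1^r]$ for $r=1,2$ and $E[B_1^T]\to E[B_1]$, where $0<E[A_1^2]<\infty$ and $0<E[B_1]<\infty$. Then
\begin{equation}\label{clt}
\sqrt N\,\frac{P(T)}{Q(T)}(\hat\rho-\rho)\dconv
N\Big(0,\frac{\Var(A_1)}{(E[B_1])^2}\Big),\qquad N,T\to\infty .
\end{equation}
(2) Suppose also that $E|A_1^T|^3\to E|A_1|^3<\infty$ and $E[(B_1^T)^2]\to E[B_1^2]<\infty$. Put $v_T=\sqrt{\Var(A_1^T)}/E[B_1^T]$. There are constants $C$ and $T_0$ such that, for all $T\ge T_0$ and $N\ge1$,
\begin{equation}\label{rate}
\sup_x\Big|\Pr\Big(\sqrt N\,\frac{P(T)}{Q(T)}(\hat\rho-\rho)\le x\Big)-\Phi\Big(\frac{x}{v_T}\Big)\Big|\le CN^{-1/3}.
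\end{equation}
\end{theorem}

\begin{remark}
The limit (\ref{clt}) is joint, with no relation imposed between $N$ and $T$. Shen and Pang state part (2) in words, and (\ref{rate}) is the bound in their (2.17)--(2.18). The variance there has to be $v_T^2$, which is the limiting variance at fixed $T$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\varepsilon_{it}$ is independent of $y_{i,t-1}$, we have $E[A_1^T]=0$, and hence $E[A_1]=0$. For large $T$ define
\[
a_i=\frac{A_i^T}{\sqrt{\Var(A_1^T)}},\quad b_i=\frac{B_i^T}{E[B_1^T]},\quad
S=\frac1{\sqrt N}\sum_{i=1}^Na_i,\quad R=\frac1N\sum_{i=1}^Nb_i ,
\]
and let $Z$ be the left side of (\ref{clt}) divided by $v_T$. Then $R\ge0$, and (\ref{normal}) says that $S=RZ$. As $v_T\to\sqrt{\Var(A_1)}/E[B_1]$, we have to show that $d(Z)\to0$ in (1) and that $d(Z)\le CN^{-1/3}$ in (2).

For any random variables $X,Y$ and any $\delta>0$,
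\begin{equation}\label{shift}
d(X)\le d(Y)+\delta+p,\qquad\text{where }p=\Pr(|\Phi(X)-\Phi(Y)|>\delta).
\end{equation}
Indeed, $d(X)$ is the Kolmogorov distance from the law of $\Phi(X)$ to the uniform law on $(0,1)$, whose distribution function is $1$-Lipschitz, and for every $u$,
\[
\Pr(\Phi(Y)\le u-\delta)-p\le\Pr(\Phi(X)\le u)\le\Pr(\Phi(Y)\le u+\delta)+p .
\]
Now $h=\Phi-\frac12$ is odd, increasing, and concave on $[0,\infty)$. So $h(RZ)$ lies between $h(Z)$ and $Rh(Z)$. Since $|h|\le1$, this gives $|\Phi(S)-\Phi(Z)|\le|R-1|$, and by (\ref{shift}),
\begin{equation}\label{key}
d(Z)\le d(S)+\delta+\Pr(|R-1|>\delta).
\end{equation}

(1) The right side of (\ref{key}) depends on the summands only through the law of $a_1$ and the law of $b_1$. We may therefore bound it using copies for which $a_1\to a_1^*$ and $b_1\to b_1^*$ almost surely as $T\to\infty$. By hypothesis, $E[a_1^*]=0$ and $E[(a_1^*)^2]=E[b_1^*]=1$. Fatou's lemma gives
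\begin{align*}
E[(a_1-a_1^*)^2]&=4-E[(a_1+a_1^*)^2]\to0,\\
E|b_1-b_1^*|&=2-2E[\min(b_1,b_1^*)]\to0 .
\end{align*}
Take i.i.d.\ copies $(a_i,a_i^*)$ and $(b_i,b_i^*)$ of these pairs, and form $S^*$ and $R^*$ from the starred variables. Then $E[(S-S^*)^2]=E[(a_1-a_1^*)^2]$ and $E|R-R^*|\le E|b_1-b_1^*|$. In (\ref{key}), bound $d(S)$ by (\ref{shift}) with $Y=S^*$. Since $|\Phi(S)-\Phi(S^*)|\le|S-S^*|$, Markov's inequality yields
\begin{equation}\label{split}
d(Z)\le2\delta+\Big[d(S^*)+\frac{E|R^*-1|}{\delta}\Big]
+\Big[\frac{E[(a_1-a_1^*)^2]}{\delta^2}+\frac{E|b_1-b_1^*|}{\delta}\Big].
\end{equation}
The first bracket does not depend on $T$, and it tends to $0$ as $N\to\infty$ by the central limit theorem and the law of large numbers. The second does not depend on $N$, and it tends to $0$ as $T\to\infty$. Since $\delta$ is arbitrary, $d(Z)\to0$.

(2) Take $\delta=N^{-1/3}$ in (\ref{key}). The Berry--Esseen and Chebyshev inequalities give
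\begin{equation}\label{explicit}
d(Z)\le\frac{c_0E|a_1|^3}{N^{1/2}}+\delta+\frac{\Var(b_1)}{N\delta^2}
=\frac{c_0E|a_1|^3}{N^{1/2}}+\frac{E[b_1^2]}{N^{1/3}} .
\end{equation}
By hypothesis, both moments have finite limits as $T\to\infty$.
\end{proof}

\begin{remark}\label{finite}
The bounds (\ref{split}) and (\ref{explicit}) hold for each $N$ and $T$, and their derivation uses no convergence hypothesis. For (\ref{split}), any i.i.d.\ pairs $(a_i,a_i^*)$ and $(b_i,b_i^*)$ with $E[a_1^*]=0$ will do. We do not claim that the exponent $1/3$ is optimal; see Novak (1996) for Berry--Esseen estimates for ratios of sums.
\end{remark}

\section{Applications}

To apply Theorem \ref{main} one needs the limits $A_i$ and $B_i$, which Shen and Pang take case by case from the time series literature. This step can be avoided by choosing the starred variables differently. Write $\|X\|_q=(E|X|^q)^{1/q}$. Since $y_{it}=\sum_{s=1}^t\rho^{t-s}\varepsilon_{is}$,
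\begin{equation}\label{V}
V_T:=\sum_{t=1}^TE[y_{1,t-1}^2]=\sum_{1\le s<t\le T}\rho^{2(t-1-s)}
=\frac{T(1-\rho^2)-1+\rho^{2T}}{(1-\rho^2)^2},
\end{equation}
where the last expression is read as $T(T-1)/2$ if $\rho^2=1$. The products $\varepsilon_{is}\varepsilon_{it}$, $s<t$, are orthonormal. So, whatever $P(T)$ and $Q(T)$ are, the variables of Section 2 are $Z=\sqrt{NV_T}(\hat\rho-\rho)$ and
\begin{equation}\label{ab}
a_i=V_T^{-1/2}\sum_{1\le s<t\le T}\rho^{t-1-s}\varepsilon_{is}\varepsilon_{it},\qquad
b_i=V_T^{-1}\sum_{t=1}^Ty_{i,t-1}^2 .
\end{equation}

We first bound their moments. The martingale inequality proved along the way is known, with a better constant, from Rio (2009).

\begin{lemma}\label{moments}
If $\kappa=E[\varepsilon_{11}^4]<\infty$, then $E|a_1|^3\le16\kappa$ and $E[b_1^2]\le16\kappa$ for all real $\rho$ and all $T\ge2$.
\end{lemma}

\begin{proof}
Let $X,D\in L^4$ with $E[D\mid X]=0$. Expanding, and using $4XD^3\le2X^2D^2+2D^4$ and the Cauchy--Schwarz inequality, we get
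\[
E[(X+D)^4]\le E[X^4]+8E[X^2D^2]+3E[D^4]\le(\|X\|_4^2+4\|D\|_4^2)^2 .
\]
By induction, martingale differences in $L^4$ satisfy $\|\sum_tD_t\|_4^2\le4\sum_t\|D_t\|_4^2$. In particular $\|y_{1t}\|_4^2\le4\sqrt\kappa\,E[y_{1t}^2]$, so that
\[
\|b_1\|_2\le V_T^{-1}\sum_{t=1}^T\|y_{1,t-1}\|_4^2\le4\sqrt\kappa .
\]
A second application, to the differences $y_{1,t-1}\varepsilon_{1t}$, gives
\[
E|a_1|^3\le\|a_1\|_2\|a_1\|_4^2\le4\sqrt\kappa\,V_T^{-1}\sum_{t=1}^T\|y_{1,t-1}\|_4^2\le16\kappa .\qedhere
\]
\end{proof}

\begin{theorem}\label{uniform}
Fix the law of the innovations in (\ref{model}), and put
\[
\Delta_N=\sup_{\rho\in\mathbb R,\ T\ge2}d\big(\sqrt{NV_T}(\hat\rho-\rho)\big).
\]
(1) $\Delta_N\to0$ as $N\to\infty$.\\
(2) If $\kappa=E[\varepsilon_{11}^4]<\infty$, then $\Delta_N\le16\kappa(c_0+1)N^{-1/3}$ for all $N\ge1$.
\end{theorem}

\begin{proof}
(1) Fix $\delta>0$. By truncating, centering and rescaling, choose a bounded function $f$ such that $\varepsilon_{it}^*=f(\varepsilon_{it})$ has mean $0$ and variance $1$, and $\|\varepsilon_{it}-\varepsilon_{it}^*\|_2\le\delta^2$. Build $y_{it}^*,a_i^*,b_i^*$ from these innovations, with the same $\rho$ and $T$. The variables
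\[
\varepsilon_{1s}\varepsilon_{1t}-\varepsilon_{1s}^*\varepsilon_{1t}^*
=(\varepsilon_{1s}-\varepsilon_{1s}^*)\varepsilon_{1t}+\varepsilon_{1s}^*(\varepsilon_{1t}-\varepsilon_{1t}^*),\qquad s<t,
\]
have $L^2$ norm at most $2\delta^2$. They are orthogonal, because in two distinct pairs $(s,t)$ some index occurs only once. Hence $\|a_1-a_1^*\|_2\le2\delta^2$ by (\ref{V}) and (\ref{ab}). Also
\[
E|y_{1t}^2-(y_{1t}^*)^2|\le\|y_{1t}-y_{1t}^*\|_2\,\|y_{1t}+y_{1t}^*\|_2\le2\delta^2E[y_{1t}^2],
\]
so that $E|b_1-b_1^*|\le2\delta^2$. Let $\kappa^*=E[(\varepsilon_{11}^*)^4]$. Lemma \ref{moments}, applied to the starred model, gives $d(S^*)\le16c_0\kappa^*N^{-1/2}$ and $E|R^*-1|\le4(\kappa^*/N)^{1/2}$. None of these bounds involves $\rho$ or $T$. By Remark \ref{finite} we may insert them in (\ref{split}), and we obtain $\limsup_N\Delta_N\le4\delta+4\delta^2$. Let $\delta\to0$.

(2) Insert the bounds of Lemma \ref{moments} in (\ref{explicit}).
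\end{proof}

\begin{remark}
Theorem \ref{uniform} shows that the convergence in distribution assumed in Theorem \ref{main} can be dispensed with. A limit $N(0,v^2)$ in (\ref{clt}) requires only $v_T\to v$. The bound (\ref{rate}) requires only $\kappa<\infty$, which the hypotheses of part (2) imply because $B_1^T\ge Q(T)\varepsilon_{11}^2$.
\end{remark}

The individual cases now differ only in the size of $V_T$.

\begin{theorem}\label{cases}
In the model (\ref{model}), $\sqrt N\,g_T(\hat\rho-\rho)\dconv N(0,\tau^2)$ as $N,T\to\infty$ in each of the following cases, where $c$ is fixed, $k_T\to\infty$ and $k_T=o(T)$.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
$\rho$ & $g_T$ & $\tau^2$\\
\hline
fixed, $|\rho|<1$ & $\sqrt T$ & $1-\rho^2$\\
$\pm1$ & $T$ & $2$\\
fixed, $|\rho|>1$ & $|\rho|^T$ & $(\rho^2-1)^2$\\
$1-c/T$, $c\ne0$ & $T$ & $4c^2/(2c-1+e^{-2c})$\\
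$1-c/k_T$, $c>0$ & $\sqrt{Tk_T}$ & $2c$\\
$1-c/k_T$, $c<0$ & $k_T\rho^T$ & $4c^2$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
By Theorem \ref{uniform}, it suffices to check in (\ref{V}) that $g_T^2/V_T\to\tau^2$. For fixed $\rho$ this is immediate. For $\rho=1-c/T$, use $T(1-\rho^2)\to2c$ and $\rho^{2T}\to e^{-2c}$. For $\rho=1-c/k_T$, use $1-\rho^2\sim2c/k_T$ and $\log\rho^{2T}\sim-2cT/k_T$. Since $T/k_T\to\infty$, the numerator in (\ref{V}) is asymptotic to $2cT/k_T$ if $c>0$ and to $\rho^{2T}$ if $c<0$.
\end{proof}

\begin{remark}
The table contains Theorems 3.1, 3.3 and 3.4 of Shen and Pang (2016). For $|\rho|>1$, their Theorem 3.2 assigns the limiting variance $1$ to $\sqrt N\rho^{T-2}(\hat\rho-\rho)$, whereas the third row gives $(1-\rho^{-2})^2$. The discrepancy arises in the denominator. Their proof replaces $\rho^{-2(T-2)}\sum_ty_{i,t-1}^2$, whose mean tends to $(1-\rho^{-2})^{-2}$ by (\ref{V}), with a variable whose mean tends to $(1-\rho^{-2})^{-1}$.
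\end{remark}

\end{document}
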